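# Zero Regret without Excess Abstentions in Online Contextual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth contextual online convex optimization in which the learner sees the loss only when it abstains, and pays it only when it predicts. The goal is non-positive regret with few abstentions. Earlier work bounds the excess abstentions over an oracle schedule for stochastic losses and known context probabilities, provided the competitor's loss is estimated accurately in every context. We give an epoch-based online gradient descent algorithm whose expected regret is non-positive at all times, even for adversarial contexts and losses. On stochastic data with unknown context probabilities, the ratio of its abstentions to the oracle's has moments bounded by absolute constants, in every epoch and for any number of contexts. On each fixed instance the ratio is eventually at most $7/8$, so the excess becomes negative. We also prove a matching lower bound. For context probabilities $\pi_c$, optimal mean losses $\ell_c$ and long horizons $T$, the optimal number of abstentions is of order $(T/\ell_{\max})^{2/3}\sum_c\pi_c^{2/3}\ell_c^{1/3}$.

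**Keywords:** Online learning, Limited feedback, Abstention

## 1. Introduction

Suppose a phone answers a stream of requests with a small local model, and may forward any request to an accurate model in the cloud. Forwarding, which we call abstaining, costs time and energy. It also avoids the local model's error, and it is the only source of training data. We want the phone to do as well as the best local model while forwarding rarely. When requests come from several contexts, the loss avoided in a hard context can offset the cost of learning in an easy one.

Chowdhury, Gangrade, Cutkosky and Saligrama formalized this problem. They use doubling epochs and compete with an oracle that sets abstention rates knowing the competitor's loss in each context. Their Theorem 2 states that, with probability $1-\delta$, an epoch has non-positive expected regret and relative excess abstentions at most
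$$\max_c\Big(1+\frac1{\lambda_c}\Big)\frac{1-\lambda_c+\varepsilon_c}{\lambda_c-\varepsilon_c}.$$
Here $\lambda_c\in(0,1)$ is a parameter and $\varepsilon_c$ is the relative width of a confidence interval for the loss in context $c$. The bound tends to $\max_c\lambda_c^{-2}-1>0$ as the widths vanish. One rare or nearly lossless context can make it vacuous. They give no lower bound, and they leave adversarial losses and unknown context probabilities open.

The feedback model is related to label efficient prediction (Cesa-Bianchi et al., 2005) and online selective classification (Gangrade et al., 2021). The closest other work we know is that of Russo et al. (2024) on best-action queries. For experts with feedback only on $k$ queried rounds, they obtain the minimax regret $\Theta(\min\{T/\sqrt k,T^2/k^2\})$. Di Gregorio et al. (2026) study convex losses with noisy probes under full feedback. These two papers fix the query budget and bound worst-case regret. Here the regret is fixed at zero, and both the budget and its division among contexts must be learned.

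Our algorithm keeps a balance of loss that it has provably avoided, and pays for predictions out of this balance in advance. This gives non-positive expected regret on every sequence. On stochastic data, its abstentions are within an absolute constant factor of the oracle's in every epoch, with no logarithmic factor and no condition on the rarest context. Eventually it abstains less than the oracle. A lower bound shows that over long horizons only the constant can be improved. The epochs and the idea of hedging across contexts come from Chowdhury et al. Maintaining a non-negative balance is borrowed from conservative bandits (Wu et al., 2016), and the regret analysis combines importance weighting with the small-loss bound for gradient descent (Srebro et al., 2010).

## 2. Preliminaries

Let $W\subset\mathbb R^d$ be compact and convex, with diameter at most $D$. Each loss $f$ is convex and differentiable on a neighbourhood of $W$, has minimum $0$ over $W$, and satisfies $\|\nabla f\|^2\le2Hf$ on $W$. Dividing losses by $HD^2$ and rescaling $W$, we take $H=D=1$. Then $\sqrt{2f}$ is $1$-Lipschitz, so $0\le f\le1/2$ and $\|\nabla f\|\le1$ on $W$.

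In round $t$ the learner sees a context $c_t\in[K]$. It either abstains, sees $f_t$ and pays nothing, or predicts $w_t\in W$, pays $f_t(w_t)$ and sees nothing. Its regret against $u\in W^K$ is
$$R_T(u)=\sum_{t\le T:\ \text{predict}}f_t(w_t)-\sum_{t\le T}f_t(u_{c_t}).$$

In a *stochastic instance* the pairs $(c_t,f_t)$ are i.i.d., and context $c$ has probability $\pi_c>0$. Let $F_c(w)=\mathbb E[f_t(w)\mid c_t=c]$, with minimizer $u_c^*\in W$ and minimum $\ell_c$. We call $(\pi,\ell)$ the *profile* and write $\ell_{\max}=\max_c\ell_c$.

**OGD with a loss budget.** By Jung's theorem, some $w^\circ\in W$ is within distance $1/\sqrt2$ of every point of $W$. A *run with budget* $M\ge1$ is projected online gradient descent (OGD) from $w^\circ$ with step size $1/(2\sqrt M)$. The run is *completed* as soon as its cumulative loss exceeds $M-1/2$. At every point of a run,
$$\sum_i\big(f_i(w_i)-f_i(u)\big)\le\sqrt M\qquad\text{for all }u\in W.\tag{1}$$
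In particular, every $u$ has loss at least $M-1/2-\sqrt M$ on a completed run.

**Benchmark.** Epoch $m\ge1$ has length $\tau_m=2^{m+1}$. Let $L^*_{c,m}$ be the total loss of $u_c^*$ on the rounds of epoch $m$ with context $c$. The benchmark of Chowdhury et al. is
$$A_m^*=\inf_{p\in(0,1]^K}\sum_c\pi_cp_c\tau_m\quad\text{s.t.}\quad\sum_c\Big(\frac4{p_c}+4\sqrt{\frac{L^*_{c,m}}{p_c}}-p_cL^*_{c,m}\Big)\le0,\tag{2}$$
with $A_m^*=\infty$ if no $p$ is feasible. Our normalization does not change it.

**Abstention complexity.** For a length $\tau$, put $\tau_c=\tau\pi_c$ and $L_c=\tau_c\ell_c$. For $\theta\ge0$ define
$$\beta_c(\theta)=\big(\theta(\tau_c+1)\big)^{1/2}+\big(\theta(\tau_c+1)(L_c+1)\big)^{1/3},\qquad B(\theta)=\sum_c\beta_c(\theta),\qquad S(\theta)=\sum_{c:\ \ell_c\ge\theta,\ L_c\ge9}L_c.$$
Think of $\theta$ as the price of an abstention in units of loss. Then $B(\theta)$ is the cost of learning, and $S(\theta)$ is the loss that can be avoided in contexts where abstaining is worth its price. Set
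$$\theta^*=\max\{\theta\in(0,1]:B(\theta)\le1+S(\theta)\},\qquad\Phi(\tau)=B(\theta^*)/\theta^*.\tag{3}$$
The maximum exists because $B$ is continuous, $B(0)=0$, and $S$ is upper semicontinuous.

For a fixed profile with $\ell_{\max}>0$, the quantity $S(\ell_{\max})$ grows linearly in $\tau$, while $B(\ell_{\max})$ has order $\tau^{2/3}$. Also $S$ vanishes above $\ell_{\max}$. Hence $\theta^*=\ell_{\max}$ for large $\tau$, and
$$\Phi(\tau)=(1+o(1))\Big(\frac{\tau}{\ell_{\max}}\Big)^{2/3}\sum_c\pi_c^{2/3}\ell_c^{1/3}.\tag{4}$$

## 3. Algorithm and Result

Within an epoch, let $T_c$ and $n_c$ count the arrivals and abstentions so far in context $c$. Define the *credit* and an optimistic estimate of $\ell_c$ by
$$G_c=\min_{w\in W}\sum_tf_t(w),\qquad e_c=\frac{G_c+1}{n_c+1},$$
where the sum is over those $n_c$ abstentions. The credit is non-decreasing, and every competitor has lost at least $G_c$ on these rounds. The *balance* $Z$ is the total credit from all epochs so far, less all payments. We write $Z_m$ for its value just before epoch $m$.

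Using the values at the end of the previous epoch, set $\hat\tau_c=2T_c+1$ and $\hat\ell_c=e_c$. In the first epoch both equal $1$. Define
$$\hat b_c(\theta)=\max\big\{(\theta\hat\tau_c)^{1/2},(\theta\hat\tau_c^2\hat\ell_c)^{1/3}\big\},\qquad\hat B(\theta)=\sum_c\hat b_c(\theta).$$
Each $h\in\{\beta_c,B,\hat b_c,\hat B\}$ satisfies
$$x^{1/3}h(\theta)\le h(x\theta)\le x^{1/2}h(\theta)\qquad(x\ge1).\tag{5}$$

Given a price $\theta_m>0$, let
$$q_{c,0}=\frac{\theta_m\hat\tau_c}{\hat b_c(\theta_m)},\quad M_{c,0}=\Big(\frac{\hat b_c(\theta_m)}{q_{c,0}}\Big)^2,\qquad q_{c,j}=\frac{q_{c,0}}{20\cdot16^j},\quad M_{c,j}=64^jM_{c,0}\quad(j\ge1).$$
Context $c$ passes through stages $j=0,1,\dots$, where stage $j$ is a run with budget $M_{c,j}$. The definitions give
$$q_{c,0}\le\sqrt{\theta_m\hat\tau_c},\qquad M_{c,0}\ge1,\qquad q_{c,0}M_{c,0}\ge\hat\tau_c\hat\ell_c,\qquad\sum_{j\ge0}q_{c,j}\sqrt{M_{c,j}}=1.05\,\hat b_c(\theta_m).\tag{6}$$

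> **Algorithm 1: Epoch-based OGD with prepaid predictions**
>
> Start with $Z=0$. For each epoch $m=1,2,\dots$:
>
> 1. Compute $\hat\tau_c$ and $\hat\ell_c$. Reset $T_c,n_c,G_c$ to zero and put every context in stage $0$. Choose as *leader* a context with the largest $\hat\ell_c$.
> 2. Let $\theta_m$ be the largest $\theta\in[0,1]$ with $\hat B(\theta)\le0.9Z_m$. Pay $1.05\hat B(\theta_m)$ from the balance.
> 3. In each round, observe the context $c$. Call it *eligible* if the round is in the last quarter of the epoch, or if it is in the third quarter and $c$ is the leader.
>    - If $\theta_m=0$, or if $c$ is eligible and $Z<1.5\hat B(e_c)$, make a *forced* abstention.
>    - Otherwise let $j$ be the stage of $c$. With probability $1/(1+q_{c,j})$, make a *sampled* abstention and feed the loss to the current run of $c$, starting the next stage if that run is completed. With the remaining probability, predict the run's current iterate.
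>    - Update $T_c,n_c,G_c,e_c$ and $Z$.

After the payment, the balance is at least $Z_m/20\ge\hat B(\theta_m)/18$. It then only increases until the epoch ends.

**Excess abstentions.** Let $N_m$ be the number of abstentions in epoch $m$. Call a non-negative random variable *tame* if, for each $r\ge1$, its $r$th moment is bounded by a constant depending only on $r$. Write $X\lesssim Y$ if $X\le\Lambda Y$ for a tame $\Lambda\ge1$, and $X\asymp Y$ if this holds in both directions.

By Hölder's inequality, products and fixed powers of tame variables are tame, whatever their dependence. By Minkowski's inequality, so are averages with deterministic weights. Thus bounds $X_c\lesssim y_c$ with deterministic $y_c$ can be summed over contexts with no dependence on $K$.

In the next two lemmas, the instance is stochastic and $\beta_c,B,S,\theta^*$ are taken at $\tau=\tau_m$.

**Lemma 1.** *Let $m\ge3$, and let $\hat B'$ be the function $\hat B$ of epoch $m-1$.*

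*(a) For all $\theta\ge0$, $B(\theta)\lesssim\hat B'(\theta)$. For all $\theta\ge\theta_{m-1}$, $\hat b_c(\theta)\lesssim\beta_c(\theta)$ and $\hat B(\theta)\lesssim B(\theta)$. The tame factors do not depend on $\theta$.*

*(b) $B(\theta^*)\lesssim1+Z_m$.*

*(c) There are tame $\Lambda_c$ such that $N_m\le\sum_c\Lambda_c\hat b_c(\theta_m)/\theta_m$ whenever $\theta_m>0$.*

**Lemma 2.** *For every $m$, $\Phi(\tau_m)\lesssim A_m^*$.*

These lead to our main result.

**Theorem 3.** *Algorithm 1 has the following guarantees.*

*(i) For every fixed sequence of contexts and losses, every $T$ and every $u\in W^K$, $\mathbb E[R_T(u)]\le0$.*

*(ii) For each $r\ge1$ there is a constant $C_r$, depending only on $r$, such that for every stochastic instance and every epoch $m$,*
$$\mathbb E\Big[\Big(\frac{N_m}{\Phi(\tau_m)}\Big)^r\Big]\le C_r,\qquad\mathbb E\Big[\Big(\frac{N_m}{A_m^*}\Big)^r\Big]\le C_r.$$

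*(iii) On a stochastic instance with $\ell_{\max}>0$, almost surely, for all sufficiently large $m$,*
$$\frac{N_m-A_m^*}{A_m^*}\le-\frac18.$$
*Moreover, for almost every data sequence, the expected regret within epoch $m$ alone is negative for all sufficiently large $m$ and all $u$.*

If $\ell_{\max}=0$, then (2) is infeasible. In (i), $u$ may be the best competitor in hindsight. Part (iii) is possible because the constraint in (2) is sufficient for zero regret but not necessary. The next result limits what any learner can gain.

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Let $W=[-1/2,1/2]$, and take any profile with $\ell_{\max}\le1/16$ and any horizon $\tau$ with $B(\theta^*)\ge C_0K$. There is a finite family of stochastic instances with this profile such that every learner with $\mathbb E[R_\tau(u^*)]\le0$ on the whole family makes at least $\Phi(\tau)/C_0$ abstentions in expectation on some member. The learner may know the profile and the horizon.*

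*The condition on $\tau$ holds whenever $L_c\ge16C_0^2$ for at least half the contexts. If $\ell_{\max}>0$, it holds for all large $\tau$.*

By (4), the bounds in Theorem 3(ii) eventually grow geometrically with $m$. So for each profile with $0<\ell_{\max}\le1/16$ and all large $T$, Algorithm 1 makes $O(\Phi(T))$ expected abstentions in $T$ rounds, and $\Omega(\Phi(T))$ are necessary in the worst case for that profile. Both constants are absolute.

**Remark 5.** The abstention bounds cannot extend to adversarial losses. Take $K=1$ and $W=[-1/2,1/2]$. A learner satisfying (i) must abstain as long as all earlier losses were zero, since otherwise one of $\frac12(w\pm\frac12)^2$ in the current round gives it positive expected regret. Let the losses be zero until the middle of epoch $m$, and alternate between these two functions afterwards. Then $N_m\ge\tau_m/2$, while (2), evaluated at the best competitor in hindsight, is $O(\tau_m^{2/3})$.

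**Proof of Theorem 3.** (i) In a round that is not forced, the iterate $w_t$ and the odds $q_t=q_{c,j}$ are fixed before the coin is tossed. Predicting is $q_t$ times as likely as sampling. Therefore
$$\mathbb E[R_T(u)]=\mathbb E\Big[\sum_{t\le T:\ \text{sampled}}q_t\big(f_t(w_t)-f_t(u_{c_t})\big)-\sum_{t\le T:\ \text{abstain}}f_t(u_{c_t})\Big].$$
By (1) and (6), the first sum is at most the total payment. The second is at least the total credit. So $\mathbb E[R_T(u)]\le-\mathbb E[Z]\le0$. The same argument bounds the expected regret within epoch $m$ by $\mathbb E[Z_m-Z_{m+1}]$.

(ii) By Lemma 2, it suffices to show $N_m\lesssim\Phi(\tau_m)$. Since $\Phi\ge1$, we may assume $m\ge3$.

From $B(\theta)^2\ge\theta\tau_m$ we get $\tau_m\le B(\theta^*)\Phi(\tau_m)$. On the event $Z_m<1$, Lemma 1(b) therefore gives $N_m\le\tau_m\lesssim\Phi(\tau_m)$.

On the event $Z_m\ge1$, Lemma 1(b) gives $Z_m\gtrsim B(\theta^*)$. By Lemma 1(a), we also have $Z_m\ge\hat B'(\theta_{m-1})/18\gtrsim B(\theta_{m-1})$. Put $\vartheta=\max\{\theta^*,\theta_{m-1}\}$. Then
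$$Z_m\gtrsim B(\vartheta)\gtrsim\hat B(\vartheta).$$
By (5) and the choice of $\theta_m$, it follows that $\theta_m\gtrsim\vartheta$. Using (5) and Lemma 1(a) again,
$$\frac{\hat b_c(\theta_m)}{\theta_m}\lesssim\frac{\hat b_c(\vartheta)}{\vartheta}\lesssim\frac{\beta_c(\vartheta)}{\vartheta}\le\frac{\beta_c(\theta^*)}{\theta^*}.$$
The right side is deterministic. Summing in Lemma 1(c) gives $N_m\lesssim\Phi(\tau_m)$.

Part (iii) is proved in the appendix, together with the lemmas and Theorem 4. □

**Proof sketch of Lemma 1.** The main point is (b). Consider a context counted in $S(\theta^*)$ during the last quarter of the previous epoch. If all its arrivals were forced, the learner collected its credit. If some arrival was not forced, then the balance had already reached $\hat B'(e_c)$, and $e_c\gtrsim\theta^*$. Concentration for the *total* credit combines these two cases without a union bound over contexts.

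**Conclusion.** Prepaying for predictions gives zero regret on all sequences, and removes the excess abstentions on stochastic ones without knowledge of the context probabilities. Our constants $C_r$ and $C_0$ are large. Two questions remain: (a) the sharp leading constant, and (b) the optimal total number of abstentions over short horizons, where the early epochs can dominate.

## References

Olivier Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Acad. Sci. Paris, Ser. I*, 334:495–500, 2002.

Nicolò Cesa-Bianchi, Gábor Lugosi, and Gilles Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 51(6):2152–2162, 2005.

Sayak Ray Chowdhury, Aditya Gangrade, Ashok Cutkosky, and Venkatesh Saligrama. Online contextual learning with limited feedback.

Simone Di Gregorio, Anupam Gupta, Stefano Leonardi, and Matteo Russo. Online convex optimization with sublinear noisy probes. *arXiv:2606.14640*, 2026.

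Aditya Gangrade, Anil Kag, Ashok Cutkosky, and Venkatesh Saligrama. Online selective classification with limited feedback. *Advances in Neural Information Processing Systems*, 2021.

Matteo Russo, Andrea Celli, Riccardo Colini-Baldeschi, Federico Fusco, Daniel Haimovich, Dima Karamshuk, Stefano Leonardi, and Niek Tax. Online learning with sublinear best-action queries. *Advances in Neural Information Processing Systems*, 2024.

Nathan Srebro, Karthik Sridharan, and Ambuj Tewari. Optimistic rates for learning with a smooth loss. *arXiv:1009.3896*, 2010.

Yifan Wu, Roshan Shariff, Tor Lattimore, and Csaba Szepesvári. Conservative bandits. *International Conference on Machine Learning*, 2016.

## Appendix

### Proof of Equation (1)

Each loss is at most $1/2$, so the cumulative loss of a run never exceeds $M$. With $\eta=1/(2\sqrt M)$, the standard OGD inequality bounds the left side of (1) by
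$$\frac{\|w^\circ-u\|^2}{2\eta}+\frac\eta2\sum_i\|\nabla f_i(w_i)\|^2\le\frac1{4\eta}+\eta M=\sqrt M.\qquad\square$$

### Concentration tools

Let $X$ be a running sum of adapted $[0,1]$-valued variables, and let $P$ be its compensator, the running sum of their conditional means. Both $e^{X-2P}$ and $e^{P/2-X}$ are supermartingales. By Ville's inequality, each of $\sup(X-2P)$ and $\sup(P/2-X)$ reaches $x$ with probability at most $e^{-x}$. Hence
$$X+1\asymp P+1\quad\text{simultaneously at all times.}\tag{7}$$

We also use the inequality of Bousquet (2002). Let $Q=\sup_g\sum_tg(\zeta_t)$ for i.i.d. $\zeta_t$, over a countable class with $\mathbb Eg(\zeta_t)=0$, $|g|\le b$ and $\sum_t\mathbb Eg(\zeta_t)^2\le v$. Then
$$\mathbb P(Q\ge\mathbb EQ+x)\le\exp\Big(-\frac{x^2}{2v+4b\,\mathbb EQ+2bx/3}\Big).$$

**Lemma 6.** *Take $n$ i.i.d. rounds and a set $I$ of contexts with $\lambda_c:=n\pi_c\ell_c\ge9/8$ for all $c\in I$. Let $\lambda=\sum_{c\in I}\lambda_c$ and $X_c=\min_w\sum_{t\le n:\,c_t=c}f_t(w)$. For an absolute constant $\gamma>0$,*
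$$\mathbb P\Big(\sum_{c\in I}X_c\le\lambda/40\Big)\le e^{-\gamma\lambda}.$$
*Consequently $1+\lambda\lesssim1+\sum_{c\in I}X_c$.*

*Proof.* Let $\xi_t=\nabla f_t(u^*_{c_t})-\nabla F_{c_t}(u^*_{c_t})$. For $w\in W^K$ put
$$\varphi_t(w)=\mathbf 1\{c_t\in I\}\big(f_t(u^*_{c_t})+\langle\xi_t,w_{c_t}-u^*_{c_t}\rangle\big).$$
Convexity and the first-order optimality of $u_c^*$ give $\mathbf 1\{c_t\in I\}f_t(w_{c_t})\ge\varphi_t(w)$. Also $\sum_t\mathbb E\varphi_t(w)=\lambda$ for every $w$. Thus $\sum_{c\in I}X_c\ge\lambda-Q$, where
$$Q=\sup_w\sum_t\big(\mathbb E\varphi_t(w)-\varphi_t(w)\big).$$
By continuity, the supremum may be taken over a countable set.

Write $w_c-u_c^*=(w_c-w^\circ)+(w^\circ-u_c^*)$. The terms of $Q$ that do not involve $w$ have mean zero. Since $\mathbb E[\|\xi_t\|^2\mid c_t=c]\le2\ell_c$,
$$\mathbb EQ\le\sum_{c\in I}\frac1{\sqrt2}\,\mathbb E\Big\|\sum_{t:\,c_t=c}\xi_t\Big\|\le\sum_{c\in I}\sqrt{\lambda_c}\le0.95\lambda.$$
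Apply Bousquet's inequality with $b=3$, $v=5\lambda$ and $x=\lambda/40$. The last claim follows because $(1+\lambda)^re^{-\gamma\lambda}$ is bounded in $\lambda$. □

The learner decides to abstain before seeing the loss. So the law of its trajectory is unchanged if we draw an independent i.i.d. *stack* of losses for each context and epoch, and reveal the next entry at each abstention. We use this representation to analyse $N_m$ and $Z_m$.

Let $G_c(n)$ be the credit of the first $n$ entries of a stack. We claim that
$$G_c(n)+1\asymp n\ell_c+1\quad\text{simultaneously for all }n\ge0.\tag{8}$$
The upper bound is (7) applied to the losses of $u_c^*$. For the lower bound, let
$$V_c=\sup_{n\ge0}\frac{n\ell_c+1}{G_c(n)+1}\ge1.$$
If $V_c>x\ge80$, then some $n$ has $n\ell_c>x-1$ and $G_c(n)<n\ell_c/80$. Rounding $n$ down to a power of two gives an $i$ with $2^i\ell_c\ge(x-1)/2$ and $G_c(2^i)\le2^i\ell_c/40$. Apply Lemma 6 to a single context and sum over these $i$. This shows that $V_c$ has an exponential tail with absolute constants, which proves (8).

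### Proof of Lemma 1

Primes denote quantities of epoch $m-1$, with counts taken at its end.

**Part (a).** By (7), $\hat\tau_c\asymp\tau_c+1$ and $\hat\tau'_c\asymp\tau_c+1$. By (8), $\hat\ell_c\asymp\ell_c+1/(n_c'+1)$.

By (6), each round of epoch $m-1$ is an abstention in context $c$ with conditional probability at least $\pi_c/(1+\sqrt{\theta_{m-1}\hat\tau_c'})$. Hence (7) gives
$$\frac{\tau_c+1}{1+\sqrt{\theta_{m-1}(\tau_c+1)}}\lesssim n_c'+1\lesssim\tau_c+1.$$
Combining these estimates,
$$L_c+1\lesssim\hat\tau_c\hat\ell_c\lesssim L_c+1+\sqrt{\theta_{m-1}(\tau_c+1)}.\tag{9}$$
For $\theta\ge\theta_{m-1}$ we have
$$\Big(\theta(\tau_c+1)\sqrt{\theta_{m-1}(\tau_c+1)}\Big)^{1/3}\le\big(\theta(\tau_c+1)\big)^{1/2}.$$
So $\hat b_c(\theta)\le\Lambda_c\beta_c(\theta)$ for all such $\theta$, with a single tame $\Lambda_c$. Averaging the coefficients of $\theta^{1/2}$ and $\theta^{1/3}$ separately gives $\sum_c\Lambda_c\beta_c(\theta)\lesssim B(\theta)$, uniformly in $\theta$.

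The lower bound in (9) holds from epoch $2$ onwards, and halving $\tau$ changes $\beta_c$ by at most a factor of $2$. Hence $\hat b_c'\ge\beta_c/\Lambda'_c$ for tame $\Lambda_c'$. By Cauchy–Schwarz, $\hat B'\ge B^2/\sum_c\Lambda_c'\beta_c\gtrsim B$, again uniformly in $\theta$.

**Part (b).** Write $S=S(\theta^*)$, and let $I$ be the set of contexts counted in $S$. The last quarter of epoch $m-1$ has $\tau_m/8$ rounds. Let $T_c''$ count the arrivals of $c$ in that quarter, and put $X_c=G_c(T_c'')$, using the stack of epoch $m-1$. The $X_c$ have the joint law in Lemma 6, with $\lambda_c=L_c/8\ge9/8$. Therefore
$$1+S\lesssim1+\sum_{c\in I}X_c.$$
Also $X_c\lesssim L_c$ for $c\in I$, by (7) and (8).

Throughout epoch $m-1$, each $c\in I$ has $e_c\ge\ell_c/V_c\ge\theta^*/V_c$. There are two cases.

- All arrivals of $c$ in the last quarter are forced. Then the final credit of $c$ is at least $X_c$. These credits sum to at most $Z_m$.
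- Some such arrival is not forced. Then $Z_m\ge\hat B'(\theta^*/V_c)\ge\hat B'(\theta^*)/V_c$, so $X_c\le Z_mX_cV_c/\hat B'(\theta^*)$.

Since $\sum_{c\in I}X_cV_c\lesssim S$, part (a) gives
$$1+S\lesssim(1+Z_m)\Big(1+\frac S{B(\theta^*)}\Big)\le(1+Z_m)\,\frac{2(1+S)}{B(\theta^*)}.$$
The last step uses $B(\theta^*)\le1+S$. Cancelling $1+S$ proves (b).

**Part (c).** Write $\theta=\theta_m>0$.

*Sampled abstentions.* Let $J$ be the last stage reached by context $c$. Let $j_0\ge1$ be the least integer with $4^{j_0}\ge160L_c/(q_{c,0}M_{c,0})$. It is determined before the epoch, and $4^{j_0}$ is tame by (6) and (9).

For $j\ge j_0$, the loss of $u_c^*$ on the sampled rounds of stage $j$ has compensator at most $L_c/q_{c,j}\le M_{c,j}/8$. Completing the stage requires this loss to reach $M_{c,j}/2$, by (1) and $M_{c,j}\ge64$. Given the earlier epochs, the tail bound preceding (7) shows that this has probability at most $\exp(-64^j/4)$. Hence $16^J$ is tame.

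The number of sampled abstentions in context $c$ has compensator at most
$$\tau_c/q_{c,J}\lesssim\hat\tau_c/q_{c,0}=\hat b_c(\theta)/\theta.$$
The last expression is at least $1$, so by (7) the number itself is $\lesssim\hat b_c(\theta)/\theta$.

*Forced abstentions.* Label the contexts that have a forced abstention $1,\dots,k$, in the order of their last one. Let $n_i$ and $g_i$ be the abstention count and credit of context $i$ just before that round. Put $x_0=\hat B(\theta)/18$ and $x_i=x_0+g_1+\dots+g_i$.

The balance at that moment is at least $x_i$. So the forcing rule gives
$$\hat B\Big(\frac{g_i+1}{n_i+1}\Big)>z_i\hat B(\theta),\qquad z_i:=\frac{x_i}{27x_0}\ge\frac1{27}.$$
By (5), $(g_i+1)/(n_i+1)\ge\theta\min\{z_i^2,z_i^3\}\ge\theta z_i^2/27$. Hence
$$n_i+1\le\frac{27^3}\theta\Big(\frac{g_ix_0^2}{x_i^2}+1\Big).$$
Context $i$ has at most $\min\{n_i+1,T_i\}$ forced abstentions, where $T_i$ is its final arrival count. Now $g_i/x_i^2\le1/x_{i-1}-1/x_i$ and $\min\{T_i,1/\theta\}\le\sqrt{T_i/\theta}$. So the total number of forced abstentions is at most
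$$27^3\Big(\frac{x_0}\theta+\sum_c\sqrt{T_c/\theta}\Big).$$
Finally $T_c\lesssim\tau_c+1\lesssim\hat\tau_c$, so $\sqrt{T_c/\theta}\lesssim\hat b_c(\theta)/\theta$. □

### Proof of Lemma 2

Write $L_c^*=L^*_{c,m}$ and take any $p$ feasible for (2). The tame factors below do not depend on $p$. Put
$$A=\sum_cp_c\tau_c,\qquad g=\sum_cp_cL_c^*,\qquad\bar g=\sum_{c:\,L_c\ge9}p_cL_c\le A/2.$$
Feasibility gives $g\ge4K+4\sum_c\sqrt{L_c^*}$. It also gives $p_c\ge4/g\ge8/\tau$, so $A\ge8$.

We first compare $g$ with $\bar g$. Let $k_c=9$ if $L_c<9$, and $k_c=2L_c$ otherwise. Let $E=\sum_c(L_c^*-k_c)_+$. Since $x\le3\sqrt x+(x-9)_+$ for $x\ge0$,
$$g\le2\bar g+3\sum_c\sqrt{L_c^*}+E\le2\bar g+\tfrac34g+E-3K.$$
Using $e^x\le1+1.3x$ on $[0,1/2]$ and the independence of the rounds,
$$\mathbb Ee^E\le\sum_{I\subseteq[K]}\exp\Big(\sum_{c\in I}(1.3L_c-k_c)\Big)\le(1+e^{2.7})^K\le e^{3K}.$$
So $(E-3K)_+$ is tame, and $4K\le g\lesssim1+\bar g$. In particular, $\bar A:=\sum_cp_c(\tau_c+1)\le A+K\lesssim A$.

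Now set $\theta_0=(1+\bar g)/(2\bar A)\le1$. Contexts with $\ell_c<\theta_0$ contribute at most $\theta_0A$ to $\bar g$, so
$$1+S(\theta_0)\ge(1+\bar g)/2.$$
By the AM–GM inequality,
$$\beta_c(\theta_0)\le2\theta_0p_c(\tau_c+1)+\frac1{p_c}+\sqrt{\frac{L_c+1}{p_c}}\le2\theta_0p_c(\tau_c+1)+\frac2{p_c}+\sqrt{\frac{2L_c^*}{p_c}}+1+(L_c-2L_c^*)_+.$$
The last term is tame by the tail bound preceding (7). Summing and using feasibility gives $B(\theta_0)\lesssim1+\bar g+g+K\lesssim1+\bar g$.

Choose a tame $\Lambda\ge1$ with $B(\theta_0)\le\Lambda(1+\bar g)/2$. By (5), the price $\theta=\theta_0/\Lambda^3$ satisfies $B(\theta)\le(1+\bar g)/2\le1+S(\theta)$. Thus $\theta\le\theta^*$, and
$$\Phi(\tau)\le B(\theta)/\theta\le\Lambda^3\bar A\lesssim A.$$
Taking the infimum over $p$ completes the proof. □

### Proof of Theorem 3(iii)

Fix the instance. All asymptotic statements hold almost surely as $m\to\infty$. Write $\tau=\tau_m$ and
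$$\Gamma=\sum_c\pi_c^{2/3}\ell_c^{1/3},\qquad s_c=\frac{\pi_c^{2/3}\ell_c^{1/3}}{\Gamma},\qquad\rho=\sum_c\frac{s_c\ell_c}{\ell_{\max}}\in[0,1],\qquad\nu=\nu_m=\Gamma\Big(\frac\tau{\ell_{\max}}\Big)^{2/3}.$$

For $X,P$ as in (7) and $0<\epsilon\le1$, both processes $\exp(\pm\epsilon(X-P)-\epsilon^2P)$ are supermartingales. Take $\epsilon=1/m$ and apply Ville's inequality and Borel–Cantelli. For any fixed number of such sums per epoch, eventually
$$|X-P|\le P/m+m^2\quad\text{throughout epoch }m.\tag{10}$$

**Estimates.** By (10), $\hat\tau_c\sim\tau_c$. By (6) and (10), every context has at least $\tau^{1/3}$ abstentions by mid-epoch. The linearization in Lemma 6 gives
$$\sum_{i\le n}f_i(u_c^*)-\Big\|\sum_{i\le n}\xi_i\Big\|\le G_c(n)\le\sum_{i\le n}f_i(u_c^*).$$
Sample means form a reverse martingale, so Doob's $L^2$ inequality yields
$$\mathbb E\sup_{n\ge\tau^{1/3}}|G_c(n)/n-\ell_c|^2=O(\tau^{-1/3}).$$
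This is summable in $m$, so the supremum tends to zero. Hence $\hat\ell_c\to\ell_c$, and $e_c\to\ell_c$ uniformly over the second half of the epoch. Eventually the leader has $\ell_c=\ell_{\max}$. Uniformly in $\theta\in[0,1]$,
$$\hat b_c(\theta)=\big(s_c(\theta/\ell_{\max})^{1/3}+o(1)\big)\ell_{\max}\nu.$$

**The price.** If every arrival of the leader in the third quarter is forced, it earns credit of order $\tau$. Otherwise the balance reaches $1.5\hat B(e_c)$ at one of those arrivals. In both cases,
$$Z\ge(1.5-o(1))\ell_{\max}\nu\quad\text{from the end of the third quarter to the end of the epoch.}\tag{11}$$
We have $\nu_m=2^{2/3}\nu_{m-1}$ and $0.9\cdot1.5\cdot2^{-2/3}>0.85$. So eventually $\theta_m\ge0.85^3\ell_{\max}$, and
$$y:=(\ell_{\max}/\theta_m)^{2/3}\le1.39.$$

**Sampled abstentions.** We have $\tau_c/q_{c,0}=(s_cy+o(1))\nu$. If $\ell_c=0$, then stage $1$ is never completed, by (1). So such a context has $o(\nu)$ sampled abstentions.

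If $\ell_c>0$, then $M_{c,0}$ has order $\tau^{2/3}$ and $q_{c,0}M_{c,0}\sim L_c$. By (1) and (10), completing stage $j\in\{0,1\}$ takes at least $(1-o(1))q_{c,j}M_{c,j}/(\pi_c\ell_c)$ rounds. This is $(1-o(1))\tau$ for $j=0$ and $(1/5-o(1))\tau$ for $j=1$. So stage $1$ occupies $o(\tau)$ rounds, and stage $2$ is not reached.

By (10), each context therefore has $(s_cy/2+o(1))\nu$ sampled abstentions in the first half of the epoch, and at most $(s_cy/2+o(1))\nu$ in the second.

**Forced abstentions.** By (11) and the eligibility rule, eventually only contexts with $\ell_c=\ell_{\max}$ are forced. Let $N^f$ count the forced abstentions. Just before the last one, the balance is at most $(1.5+o(1))\ell_{\max}\nu$. The credit earned in the epoch by then is at least $\ell_{\max}(\rho y\nu/2+N^f)-o(\nu+N^f)$. Hence $N^f\le(1.5-\rho y/2+o(1))\nu$, which also holds if $N^f=0$. Altogether,
$$N_m\le\big(1.5+(1-\rho/2)y+o(1)\big)\nu\le(2.89-0.695\rho+o(1))\nu.\tag{12}$$

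**The benchmark.** Let $\ell_c^*=L^*_{c,m}/\tau_c$, which tends to $\ell_c$. For large $m$, the choice $p\equiv1$ is feasible, so $A_m^*$ is finite. For any feasible $p$, put $a_c=p_c\tau_c$. Add $2/(3\ell_{\max})$ times the constraint in (2) to the objective, and drop the terms $4/p_c$. This gives
$$\sum_ca_c\ge\sum_c\Big[\Big(1-\frac{2\ell_c^*}{3\ell_{\max}}\Big)a_c+\frac{8\tau_c}{3\ell_{\max}}\sqrt{\frac{\ell_c^*}{a_c}}\Big].$$
Apply $\alpha a+\kappa/\sqrt a\ge3(\alpha\kappa^2/4)^{1/3}$ to each term. Then use concavity of the cube root, with $48^{1/3}>3.634$ and $16^{1/3}>2.519$:
$$A_m^*\ge\Big(\sum_cs_c\big(48-32\ell_c/\ell_{\max}\big)^{1/3}-o(1)\Big)\nu\ge(3.634-1.115\rho-o(1))\nu.$$
For $\rho\in[0,1]$,
$$\tfrac78(3.634-1.115\rho)-(2.89-0.695\rho)>0.009.$$
With (12), this proves $N_m\le\frac78A_m^*$ for large $m$.

**Regret within an epoch.** Let $z_m=Z_m/(\ell_{\max}\nu_m)$. If epoch $m$ has a forced abstention, then only second-half samples add credit after the last one. So $Z_{m+1}\le(1.5+0.695+o(1))\ell_{\max}\nu$. If it has none, then $Z_{m+1}\le(z_m-1.05\cdot0.85+1.39+o(1))\ell_{\max}\nu$.

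Thus eventually $z_{m+1}\le0.63\max\{2.2,\ z_m+0.5\}$, and $\limsup z_m<1.4$. By (11), $Z_{m+1}-Z_m\ge0.1\ell_{\max}\nu$ for large $m$.

Always, $Z_{m+1}-Z_m\ge-1.05\hat B(1)\ge-1.05K(\tau+1)^{2/3}$. So $(Z_{m+1}-Z_m)/\nu_m$ is bounded below. By Fubini's theorem and Fatou's lemma, for almost every data sequence, the expectation of $Z_{m+1}-Z_m$ over the learner's coins is positive for large $m$. The last sentence of the proof of (i) now gives the claim. □

### Proof of Theorem 4

We use a two-point construction in each context and average over signs, as in Assouad's method. Russo et al. (2024) use a related two-point construction for experts.

Fix $\theta\in(0,1]$. We build a family of instances on which the average expected number of abstentions $\bar N$ of any learner with non-positive expected regret satisfies
$$\theta\bar N\ge B(\theta)/2080-S(\theta)-5K.\tag{13}$$

**Two distributions.** Let $\psi(x)=x^2/2$ for $|x|\le1/4$, and $\psi(x)=|x|/4-1/32$ otherwise. The functions $f^\pm(w)=\psi(w\mp1/2)$ are $1$-smooth and satisfy our assumptions. Their sum is at least $3/16$ on $W$, with equality on $[-1/4,1/4]$.

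Given $\delta\in[0,1/8]$, $a\in[0,1/3]$ and a sign $\sigma$, draw $f^\sigma$ with probability $a+\delta$, draw $f^{-\sigma}$ with probability $a$, and otherwise draw the zero function. Let $F^\sigma$ be the mean loss. Its minimum does not depend on $\sigma$ and is continuous in $a$. It is $0$ at $a=0$ and at least $1/16$ at $a=1/3$. Choose $a$ so that the minimum equals $\ell_c$.

Evaluating $F^\sigma$ at $\sigma/4$ gives $\ell_c\le3a/16+\delta/32$. Hence, for every $w\in W$,
$$\tfrac12\big(F^+(w)+F^-(w)\big)-\ell_c\ge\delta/16.\tag{14}$$
The two laws have Hellinger affinity $1-h$, where, for $\delta>0$,
$$h=(\sqrt{a+\delta}-\sqrt a)^2\le\frac{\delta^2}{4a+\delta}\le\min\Big\{\delta,\frac{\delta^2}{16\ell_c}\Big\}.$$
Their $n$-fold products are therefore within total variation distance $\sqrt{2nh}$.

**The family.** Call $c$ *costly* if $\ell_c<\theta$ and $\theta\tau_c\ge1$. For such a context, set
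$$g_c=\max\{(\theta\tau_c)^{1/2},(\theta\tau_cL_c)^{1/3}\}\le\theta\tau_c,\qquad\delta_c=\frac{g_c}{8\tau_c}\le\frac\theta8,\qquad k_c=\lfloor g_c/\theta\rfloor.$$
Then $\beta_c(\theta)\le4g_c$. Also $k_ch\le1/8$: use the first bound on $h$ when the square root attains the maximum in $g_c$, and the second otherwise. For the remaining contexts, take $\delta_c=0$. The family consists of all choices of signs. Expectations below include an average over uniform signs.

Let $n_c$ count the abstentions in context $c$, and let $\Delta_c\ge0$ be the sum of $F_c(w_t)-\ell_c$ over the predictions in that context. Put $S_0=\sum_{c:\,\ell_c\ge\theta}L_c\le S(\theta)+9K$. Non-positive expected regret gives
$$\sum_c\mathbb E\Delta_c\le\sum_c\ell_c\,\mathbb En_c\le\theta\bar N+S_0.\tag{15}$$

**One costly context.** Fix the other signs, and couple the two executions with opposite signs for $c$. Give them the same context sequence, internal randomness and stacks for the other contexts. Independently, couple the first $k_c$ entries of the stack for $c$ so that they agree with probability at least $1/2$.

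Suppose these entries agree. If one execution makes more than $k_c$ abstentions in $c$, then so does the other, and $\theta n_c\ge g_c$ in both. Otherwise the executions coincide. In that case, by (14) and $\theta\ge\delta_c/16$, each arrival of $c$ adds at least $\delta_c/16$ to the average of $\theta n_c+\Delta_c$ over the two signs.

The number of arrivals is $T_c\sim\mathrm{Bin}(\tau,\pi_c)$. For $s\in[0,1]$, we have $\mathbb E\min\{1,sT_c\}\ge1-\mathbb E(1-s)^{T_c}\ge1-e^{-s\tau_c}$. Therefore
$$\mathbb E[\theta n_c+\Delta_c]\ge\frac{g_c}2\,\mathbb E\min\Big\{1,\frac{T_c}{128\tau_c}\Big\}\ge\frac{g_c}{260}\ge\frac{\beta_c(\theta)}{1040}.$$

**Summing.** If $c$ is not costly, then $\theta(\tau_c+1)$ and $L_c+1$ are both at most $2+L_c\mathbf 1\{\ell_c\ge\theta\}$. So these contexts contribute at most $4K+2S_0$ to $B(\theta)$. Together with (15), this gives
$$2\theta\bar N+S_0\ge\frac{B(\theta)-4K-2S_0}{1040},$$
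which implies (13).

**Choosing the price.** Let $x=4160^3$, $C_0=4160x$ and $B^*=B(\theta^*)$. The hypothesis gives $5K\le B^*/4160$. For $\theta\in(\theta^*,1]$, maximality of $\theta^*$ gives $S(\theta)\le S(\theta')<B(\theta')$ for all $\theta'\in(\theta^*,\theta]$. Hence $S(\theta)\le B^*$.

- If $x\theta^*\le1$, take $\theta=x\theta^*$. By (5) and (13), $\theta\bar N\ge B^*/2$, so $\bar N\ge\Phi(\tau)/(2x)$.
- Otherwise take $\theta=1$. Since $S(1)=0$, we get $\bar N\ge B^*/4160\ge\Phi(\tau)/(4160x)$.

In both cases, some member of the family requires at least $\Phi(\tau)/C_0$ expected abstentions.

**The sufficient conditions.** Suppose $L_c\ge16C_0^2$ for at least half the contexts, and let $\theta$ solve $B(\theta)=C_0K$. Any of these contexts with $\ell_c<\theta$ has $\beta_c(\theta)\ge4C_0$, so at most $K/4$ of them have $\ell_c<\theta$. The others, at least $K/4$ in number, give $\theta\le\ell_{\max}$ and $S(\theta)\ge4C_0^2K\ge B(\theta)$. Thus $\theta\le\theta^*$ and $B(\theta^*)\ge C_0K$.

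Finally, if $\ell_{\max}>0$, then $\theta^*=\ell_{\max}$ for large $\tau$, and $B(\theta^*)\to\infty$. □
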